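\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Orth}{\mathrm{Orth}}
\newcommand{\wh}{\widehat}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bM}{\mathbf M}
\newcommand{\bG}{\mathbf G}
\newcommand{\neff}{n_{\rm eff}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{A Note on FedMuon Generalization via Rejection Sampling}
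\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-probability generalization bound of Chang, Shi, Zhang, Li, and Zhang for orthogonalized matrix momentum with client sampling (FedMuon). The hard part of that bound is the passage from uniform stability to a sharp tail estimate, which existing proofs obtain from a moment inequality for weakly dependent sums. We use instead a family of pairwise disjoint events in a rejection-sampling experiment. Their probabilities add up to at most one, and together with Hoeffding's lemma this bounds the moment generating function of the risk gap. Unequal weights and heterogeneous clients need no extra step. The theorem follows under its original hypotheses, with its universal constant equal to \(12\). The same proof shows that, with probability at least \(1-\delta\), the gap is at most the larger of \(8\log(2/\delta)\sum_ip_i\varepsilon_i\) and \(B_\ell\sqrt{\log(2/\delta)/(2\neff)}\). Here \(p_i\) and \(\varepsilon_i\) are the weight and stability coefficient of client \(i\), \(B_\ell\) bounds the loss, and \(\neff\) is the effective sample size.
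\end{abstract}

\section{Introduction}

Chang et al.~\cite[Theorem~4.1]{chang} bound the risk gap \(\Phi=F(\bX_{\rm out})-\wh F_S(\bX_{\rm out})\) of FedMuon under partial client participation. A linear recursion shows that replacing one sample of client \(i\) moves every test loss by at most some \(\varepsilon_i\). The gap is then bounded by the smaller of two quantities. One is a routine consequence of McDiarmid's inequality. The other, the sharp branch, takes most of the work and rests on a weighted multiscale moment inequality. This note proves the theorem without any such inequality.

Our route is a version of Hoeffding's exponential bound for stable algorithms. With \(\gamma=\sum_ip_i\varepsilon_i\), it reads
\begin{equation}
\E\,e^{\lambda\Phi}
\le
\frac{1}{1-2\lambda\gamma}\,
\exp\!\left(\frac{\lambda^2B_\ell^2}{8\neff}\right)
\qquad(\lambda>0,\ 2\lambda\gamma<1).
\label{eq:intro}
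\end{equation}
The exponential factor is the usual bound for a model chosen without looking at the data. Training costs only the prefactor, and Markov's inequality gives the sharp branch.

To prove \eqref{eq:intro}, give each of the \(n\) sample positions an infinite list of independent candidates. A model accepts a candidate if its loss on that candidate is below an independent exponential threshold. Consider a selection of one candidate per list such that the model trained on the selection rejects all earlier candidates and accepts the selected ones with a margin. By stability, at most one selection has this property. Summing its probability over all selections is a product of geometric series, and Hoeffding's lemma turns the result into \eqref{eq:intro}.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove the sharp branch from two elementary lemmas, Lemmas~\ref{lem:margin} and~\ref{lem:product}, and Hoeffding's lemma. The argument works on the risk gap itself and on the original sample space. It uses no centered surrogates, symmetrization, multiscale decomposition, or \(L_r\) estimates.
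\item We deduce the full theorem of~\cite{chang}. The recursion and the McDiarmid branch were already short; we prove them again, without claiming novelty, so that nothing from~\cite{chang} is assumed.
\item The proof gives a smaller bound, in which stability enters only through the average \(\sum_ip_i\varepsilon_i\). For full-batch gradients this yields one bound valid for every participation schedule.
\end{itemize}

\section{Related Work}

Bousquet and Elisseeff~\cite{be} derived tail bounds from uniform stability using McDiarmid's inequality~\cite{mcd}, and Hardt, Recht, and Singer~\cite{hrs} established stability of gradient methods by coupling two runs. Feldman and Vondr\'ak~\cite{fv} found nearly optimal tails, which Bousquet, Klochkov, and Zhivotovskiy~\cite{bkz} sharpened with a simpler proof. Chang et al.~\cite{chang} adapt that proof to weights. They replace the gap by a sum of conditionally centered functions and telescope each function over dyadic partitions. Each block is estimated by conditional Marcinkiewicz--Zygmund and bounded-differences inequalities, and the resulting moments are converted to tails.

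The closest work is by Nguyen-Cung and Nguyen~\cite{nn1}, who removed the factor \(\log n\) from~\cite{bkz} for equal weights and sensitivities. They read the expectation of a product as the expected number of fixed points of a random map, and Lemma~\ref{lem:product} builds on that idea. Their map acts on the Rademacher cube, and they count its fixed points through a second factorial moment. Their proof also needs a reduction to doubly centered functions, an exponential estimate for a quadratic remainder, and a two-copy transfer from the cube with its own error term. We build the map on an arbitrary product space by rejection sampling, and impose a margin that makes the fixed point unique. None of these four steps is then needed.

A second paper by the same authors~\cite{nn2} covers Hilbert-valued sums and arbitrary sensitivity matrices. Its main theorem already gives the sharp branch of~\cite{chang} without the factor \(\log(2n)\), so the removal of that factor is not new here. Its proof uses the Hoeffding decomposition, a weak-type \((1,1)\) estimate, and Marcinkiewicz interpolation.

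Our other tools are classical. Rejection sampling is due to von Neumann~\cite{vn}. Sharing one list of candidates among many target laws is the correlated sampling of~\cite{kt,hol}, and a table with one list per variable appears in~\cite{mt}. Lemma~\ref{lem:margin} is a weighted form of Simes' inequality~\cite{simes,bh}, and we prove it by the leave-one-out argument familiar from multiple testing; see~\cite{br} for general results of this type.

\section{Setup}

We keep the model of~\cite{chang}. Client \(i\in[N]\) holds \(n_i\ge1\) samples from a law \(\cD_i\) on \(\mathcal Z\) and has weight \(p_i>0\), with \(\sum_ip_i=1\). List all \(n=\sum_in_i\) samples as \(S=(z_1,\ldots,z_n)\), let \(i(j)\) be the owner of \(z_j\), and put \(w_j=p_{i(j)}/n_{i(j)}\). For a loss \(\ell\) and a parameter \(\bX\in\R^{d_1\times d_2}\), write
\[
F(\bX)=\sum_{i=1}^Np_i\,\E_{z\sim\cD_i}\ell(\bX,z),
\qquad
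\wh F_S(\bX)=\sum_{j=1}^nw_j\,\ell(\bX,z_j),
\qquad
\frac1{\neff}=\sum_{i=1}^N\frac{p_i^2}{n_i}=\sum_{j=1}^nw_j^2 .
\]
All maps are taken to be measurable, and logarithms are natural.

\subsection{Algorithm and Orthogonalization Maps}

Fix integers \(R,E\ge1\) and \(1\le K\le N\), a stepsize \(\eta\ge0\), and \(\beta\in[0,1]\). In round \(r=0,\ldots,R-1\), each client \(i\) in a set \(\cC_r\) of size \(K\) copies the server state, so that \((\bX_i^{r,0},\bM_i^{r,0})=(\bX^r,\bM^r)\). For \(k=0,\ldots,E-1\) it computes
\[
\bM_i^{r,k+1}=\beta\bM_i^{r,k}+(1-\beta)\bG_{i,S}^{r,k}(\bX_i^{r,k}),
\qquad
\bX_i^{r,k+1}=\bX_i^{r,k}-\eta\,\Orth_{(r,k,i)}(\bM_i^{r,k+1}).
\]
Here \(\bG_{i,S}^{r,k}\) is a full-batch or mini-batch gradient oracle, and \(\Orth_\tau\) is the orthogonalization map at call \(\tau\), for example a smoothed polar map. The round ends with
\[
(\bX^{r+1},\bM^{r+1})=\frac1K\sum_{i\in\cC_r}(\bX_i^{r,E},\bM_i^{r,E}),
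\]
and the algorithm returns \(\bX_{\rm out}=\bX^R\).

\section{Theory}

\subsection{Assumptions}

The following are the hypotheses of~\cite[Theorem~4.1]{chang}.

\begin{assumption}
\label{ass:data}
The samples \(z_j\sim\cD_{i(j)}\), \(j\in[n]\), are independent.
\end{assumption}

\begin{assumption}
\label{ass:random}
The schedule \(\cC=(\cC_0,\ldots,\cC_{R-1})\), the initial state, the mini-batch indices, and all other internal randomness are jointly independent of \(S\). Runs on different datasets share one realization of them.
\end{assumption}

We condition on this realization from now on. The law of \(S\) is unchanged, and \(\bX_{\rm out}\) becomes a function of \(S\) alone. The constants \(L_g,\Delta_c,L_{\Orth}\) and the sets \(\mathcal T_\tau\) below may depend on the realization, but not on \(S\).

\begin{assumption}
\label{ass:loss}
For some \(B_\ell,L_\ell>0\), each function \(\ell(\cdot,z)\) takes values in \([0,B_\ell]\) and is \(L_\ell\)-Lipschitz in the Frobenius norm.
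\end{assumption}

\begin{assumption}
\label{ass:oracle}
For some \(L_g,\Delta_1,\ldots,\Delta_N\ge0\), whenever \(S\) and \(S'\) differ in one sample of client \(c\), every oracle call obeys
\[
\norm{\bG_{i,S}^{r,k}(\bX)-\bG_{i,S'}^{r,k}(\bY)}_F
\le
L_g\norm{\bX-\bY}_F+\Delta_c\mathbf 1\{i=c\}
\qquad\text{for all }\bX,\bY .
\]
\end{assumption}

\begin{condition}
\label{cond:orth}
Each \(\Orth_\tau\) is \(L_{\Orth}\)-Lipschitz in the Frobenius norm on a set \(\mathcal T_\tau\) that contains, for every dataset, the momentum passed to call \(\tau\).
\end{condition}

\subsection{Finite-Horizon Stability Bound}

As in~\cite{chang}, let \(\mathbf e_1=(1,0)^\top\) and
\[
\mathbf A=
\begin{pmatrix}
1+\eta L_{\Orth}(1-\beta)L_g & \eta L_{\Orth}\beta\\
(1-\beta)L_g & \beta
\end{pmatrix},
\qquad
\mathbf b=
\begin{pmatrix}
\eta L_{\Orth}(1-\beta)\\
1-\beta
\end{pmatrix},
\]
\[
a_s=\mathbf e_1^\top\mathbf A^{E(R-1-s)}\sum_{k=0}^{E-1}\mathbf A^k\mathbf b,
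\qquad
Y_i(\cC)=\frac1K\sum_{s=0}^{R-1}a_s\mathbf 1\{i\in\cC_s\}.
\]
For \(\varepsilon\in[0,B_\ell]^N\), the bound of~\cite{chang} is \(\mathcal B_\delta(\varepsilon)=\min\{\mathcal H_{\delta/2}(\varepsilon),\mathcal G_{\delta/2}(\varepsilon)\}\), where \(C_{\rm hp}\) is a universal constant and
\begin{align*}
\mathcal H_\delta(\varepsilon)
&=
2\sum_{i}p_i\varepsilon_i
+C_{\rm hp}\left[
\left(\frac{\sum_{i}n_i\varepsilon_i^2}{\neff}\right)^{1/2}\log(2n)\log\frac2\delta
+B_\ell\sqrt{\frac{\log(2/\delta)}{\neff}}
\right],\\
\mathcal G_\delta(\varepsilon)
&=
\sum_{i}p_i\varepsilon_i
+\sqrt{\frac{\log(1/\delta)}2\sum_{i}n_i
\left[\left(2-\frac{p_i}{n_i}\right)\varepsilon_i+B_\ell\frac{p_i}{n_i}\right]^2}.
\end{align*}
In place of \(\mathcal H_\delta\), our argument produces
\[
\mathcal Q_\delta(\varepsilon)
=
\max\left\{
8\Bigl(\sum_ip_i\varepsilon_i\Bigr)\log\frac2\delta,\ \
B_\ell\sqrt{\frac{\log(2/\delta)}{2\neff}}
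\right\}.
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:oracle} and Condition~\ref{cond:orth} hold, with the schedule and the remaining internal randomness fixed. Then the numbers
\[
\bar\varepsilon_i=\min\{B_\ell,\,L_\ell\Delta_iY_i(\cC)\}
\]
do not depend on \(S\), and for every \(\delta\in(0,1)\),
\begin{equation}
\Prb_S\Bigl\{
F(\bX_{\rm out})-\wh F_S(\bX_{\rm out})
\le
\min\{\mathcal Q_\delta(\bar\varepsilon),\mathcal G_\delta(\bar\varepsilon)\}
\Bigr\}\ge1-\delta .
\label{eq:strong}
\end{equation}
In particular, with \(C_{\rm hp}=12\),
\begin{equation}
\Prb_S\Bigl\{
F(\bX_{\rm out})-\wh F_S(\bX_{\rm out})
\le
\mathcal B_\delta(\bar\varepsilon)
\Bigr\}\ge1-\delta .
\label{eq:source}
\end{equation}
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:source} is the conclusion of~\cite[Theorem~4.1]{chang}, where \(C_{\rm hp}\) is left unspecified.
\end{remark}

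The stability term of \(\mathcal Q_\delta\) is linear in \(\varepsilon\), and \(\sum_iY_i(\cC)\) is the same for all schedules. This has the following consequence.

\begin{corollary}
\label{cor:full}
Let Assumptions~\ref{ass:data}--\ref{ass:loss} and Condition~\ref{cond:orth} hold, with full-batch gradients. Suppose each \(\nabla\ell(\cdot,z)\) is \(L_g\)-Lipschitz and bounded by \(G_{\max}\) in the Frobenius norm, and let \(w_{\max}=\max_ip_i/n_i\). For each fixed schedule, with probability at least \(1-\delta\),
\[
F(\bX_{\rm out})-\wh F_S(\bX_{\rm out})
\le
\max\left\{
16\,G_{\max}L_\ell\,w_{\max}\Bigl(\sum_{s=0}^{R-1}a_s\Bigr)\log\frac2\delta,\ \
B_\ell\sqrt{\frac{\log(2/\delta)}{2\neff}}
\right\}.
\]
For \(p_i=n_i/n\) one has \(w_{\max}=1/n\) and \(\neff=n\).
\end{corollary}

Appendix~\ref{app:aux} contains the concentration argument and Appendix~\ref{app:rec} the recursion. They are combined in Appendix~\ref{app:main}, and Appendix~\ref{app:full} derives the corollary.

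\section{Conclusion}

The sharp tail bound for FedMuon follows from the disjointness of a family of rejection-sampling events. Client weights set the rates of the exponential thresholds, and stability coefficients set the margins. The heterogeneous weighted case therefore has the same proof as the identically distributed one.

\appendix

\section{Auxiliary Stability and Concentration Lemmas}
\label{app:aux}

In this appendix \(S=(z_1,\ldots,z_n)\) has independent coordinates \(z_j\sim\mu_j\), and \(f:\mathcal Z^n\times\mathcal Z\to[0,B]\) with \(B>0\). We assume that replacing the \(j\)th coordinate of \(S\) changes \(f(S,z)\) by at most \(\sigma_j\), for every \(z\). Write \(\sigma(I)=\sum_{j\in I}\sigma_j\). Replacing coordinates one at a time gives
\begin{equation}
|f(S,z)-f(S',z)|\le\sigma(I)
\qquad\text{whenever \(S\) and \(S'\) agree outside \(I\).}
\label{eq:group}
\end{equation}
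Fix rates \(\theta_1,\ldots,\theta_n>0\), and let \(T=(T_1,\ldots,T_n)\) have independent positive coordinates with \(\Prb\{T_j>t\}=e^{-\theta_jt}\) for \(t\ge0\). The margins we will require are those in
\[
U=\Bigl\{u\in\R^n:\ \max_{j\in I}u_j>2\sigma(I)\ \text{ for every nonempty }I\subseteq[n]\Bigr\}.
\]
Taking \(I\) to be a singleton shows that \(U\subseteq(0,\infty)^n\).

\begin{lemma}
\label{lem:margin}
\(\Prb\{T\in U\}\ge1-2\sum_j\theta_j\sigma_j\).
\end{lemma}

\begin{proof}
Call a nonempty set \(I\) \emph{bad} if \(T_l\le2\sigma(I)\) for all \(l\in I\). Thus \(T\notin U\) exactly when a bad set exists. Define
\[
h_j=\max\bigl\{\sigma(I):\ j\in I,\ \ T_l\le2\sigma(I)\text{ for all }l\in I\setminus\{j\}\bigr\}.
\]
Then \(h_j\ge\sigma_j\), and \(h_j\) does not depend on \(T_j\).

Suppose \(T\notin U\), and take a bad set \(J\) with \(\sigma(J)\) largest. For \(j\in J\) we have \(0<T_j\le2\sigma(J)\le2h_j\). Hence a set attaining \(h_j\) is itself bad, and so \(h_j=\sigma(J)\). Since \(\sum_{j\in J}\sigma_j/\sigma(J)=1\), this proves
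\[
\mathbf 1\{T\notin U\}\le\sum_{j:\,\sigma_j>0}\frac{\sigma_j}{h_j}\,\mathbf 1\{T_j\le2h_j\}.
\]
Take expectations and use \(\Prb\{T_j\le2h_j\mid h_j\}=1-e^{-2\theta_jh_j}\le2\theta_jh_j\).
\end{proof}

\begin{lemma}
\label{lem:product}
Let \(\pi_j(S)=\int e^{-\theta_jf(S,z)}\,\mu_j(dz)\in(0,1]\). Then
\[
\Prb\{T\in U\}\cdot\E\prod_{j=1}^n\frac{e^{-\theta_jf(S,z_j)}}{\pi_j(S)}\le1 .
\]
\end{lemma}

\begin{proof}
For \(j\in[n]\) and \(k\ge1\), draw candidates \(Z_{j,k}\sim\mu_j\) and thresholds \(T_{j,k}\) distributed as \(T_j\), all independently. Each \(m\in\{1,2,\ldots\}^n\) selects a dataset \(S_m=(Z_{1,m_1},\ldots,Z_{n,m_n})\), which has the law of \(S\). Let \(\cE_m\) be the event that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \(T_{j,k}\le f(S_m,Z_{j,k})\) for all \(j\) and all \(k<m_j\), and
\item the vector \(\bigl(T_{j,m_j}-f(S_m,Z_{j,m_j})\bigr)_{j\in[n]}\) lies in \(U\).
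\end{enumerate}

\emph{The events are disjoint.} Let \(m\ne m'\), and put \(I=\{j:m_j<m'_j\}\) and \(I'=\{j:m'_j<m_j\}\). Exchanging \(m\) and \(m'\) if necessary, assume \(I\ne\emptyset\) and \(\sigma(I')\le\sigma(I)\). The datasets \(S_m\) and \(S_{m'}\) agree outside \(I\cup I'\). If \(\cE_{m'}\) occurs, then (i) for \(m'\) and \eqref{eq:group} give
\[
T_{j,m_j}\le f(S_{m'},Z_{j,m_j})\le f(S_m,Z_{j,m_j})+2\sigma(I)
\qquad\text{for every }j\in I .
\]
So (ii) fails for \(m\).

\emph{Their probabilities.} Fix \(m\) and condition on \(S_m=S\). The unselected candidates and all thresholds remain independent, with unchanged laws. The inequalities in (i) and the event (ii) involve disjoint sets of these variables, so they are conditionally independent. An inequality in (i) with first index \(j\) has probability \(1-\pi_j(S)\). For (ii), translating the exponential density gives
\[
\Prb\{T-x\in U\}=e^{-\sum_j\theta_jx_j}\,\Prb\{T\in U\}
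\qquad\text{for }x\in[0,\infty)^n,
\]
because \(U\subseteq(0,\infty)^n\). Taking \(x_j=f(S,z_j)\) and averaging over \(S\), we get
\[
\Prb(\cE_m)=\Prb\{T\in U\}\cdot\E\prod_{j=1}^ne^{-\theta_jf(S,z_j)}\bigl(1-\pi_j(S)\bigr)^{m_j-1}.
\]
Now sum over \(m\), using \(\sum_m\Prb(\cE_m)\le1\) on the left and \(\sum_{k\ge1}(1-\pi_j)^{k-1}=1/\pi_j\) on the right.
\end{proof}

For weights \(w_j>0\) with sum one, define
\[
\Phi(S)=\sum_{j=1}^nw_j\left(\int f(S,z)\,\mu_j(dz)-f(S,z_j)\right),
\qquad
\gamma=\sum_{j=1}^nw_j\sigma_j,
\qquad
v=B^2\sum_{j=1}^nw_j^2 .
\]

\begin{theorem}
\label{thm:tail}
If \(\lambda>0\) and \(2\lambda\gamma<1\), then \(\E e^{\lambda\Phi}\le e^{\lambda^2v/8}/(1-2\lambda\gamma)\). Consequently, for \(\delta\in(0,1)\),
\[
\Prb\left\{\Phi>\max\Bigl\{8\gamma\log\tfrac2\delta,\ \sqrt{\tfrac v2\log\tfrac2\delta}\Bigr\}\right\}\le\delta .
\]
\end{theorem}

\begin{proof}
Hoeffding's lemma~\cite{hoe} states that \(\E e^{-\theta\xi}\le\exp(-\theta\,\E\xi+\theta^2B^2/8)\) for every real \(\theta\) and every random variable \(\xi\in[0,B]\). Take \(\theta_j=\lambda w_j\) and apply it to each \(\pi_j(S)\), with \(S\) fixed. This shows that the product in Lemma~\ref{lem:product} is at least \(\exp(\lambda\Phi(S)-\lambda^2v/8)\). Lemma~\ref{lem:margin} gives \(\Prb\{T\in U\}\ge1-2\lambda\gamma\), and the first claim follows.

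Let \(x=\log(2/\delta)\), \(t=\max\{8\gamma x,\sqrt{vx/2}\}\), and \(\lambda=2x/t\). Then \(2\lambda\gamma\le1/2\) and \(\lambda^2v/8\le x\). By Markov's inequality, \(\Prb\{\Phi>t\}\le e^{-2x}\cdot2e^{x}=\delta\).
\end{proof}

The second branch is the argument of Bousquet and Elisseeff~\cite{be}, with weights as in~\cite{chang}.

\begin{lemma}
\label{lem:classical}
Let \(c_j=(2-w_j)\sigma_j+Bw_j\). For \(\delta\in(0,1)\),
\[
\Prb\Bigl\{\Phi>\gamma+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_jc_j^2}\Bigr\}\le\delta .
\]
\end{lemma}

\begin{proof}
Let \(S^j\) be \(S\) with \(z_j\) replaced by an independent copy \(z_j'\). The pairs \((S,z_j)\) and \((S^j,z_j')\) have the same law, so \(\E\Phi=\sum_jw_j\,\E[f(S,z_j')-f(S^j,z_j')]\le\gamma\).

Replacing \(z_j\) moves the population part of \(\Phi\) by at most \(\sigma_j\), the \(j\)th empirical term by at most \(Bw_j\), and the other empirical terms by at most \((1-w_j)\sigma_j\) in total. Thus \(\Phi\) has bounded differences \(c_j\). For such a function of independent variables, McDiarmid's inequality~\cite{mcd} states that \(\Prb\{\Phi>\E\Phi+t\}\le\exp(-2t^2/\sum_jc_j^2)\) for \(t>0\). Choose \(t\) to make the right side \(\delta\).
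\end{proof}

\section{Neighboring-Dataset Stability Recursion}
\label{app:rec}

This is the recursion of~\cite{chang}, written for the average over the participating clients.

\begin{lemma}
\label{lem:rec}
If \(S\) and \(S'\) differ in one sample of client \(c\), then \(\norm{\bX_{\rm out}(S)-\bX_{\rm out}(S')}_F\le\Delta_cY_c(\cC)\).
\end{lemma}

\begin{proof}
Let \(x_i^{r,k}\) and \(y_i^{r,k}\) be the Frobenius distances between the two runs' values of \(\bX_i^{r,k}\) and of \(\bM_i^{r,k}\), respectively. Assumption~\ref{ass:oracle} and Condition~\ref{cond:orth} give
\[
y_i^{r,k+1}\le\beta y_i^{r,k}+(1-\beta)\bigl(L_gx_i^{r,k}+\Delta_c\mathbf 1\{i=c\}\bigr),
\qquad
x_i^{r,k+1}\le x_i^{r,k}+\eta L_{\Orth}\,y_i^{r,k+1}.
\]
Substitute the first inequality into the second and average over \(i\in\cC_r\). The vector \(\mathbf v^{r,k}=K^{-1}\sum_{i\in\cC_r}(x_i^{r,k},y_i^{r,k})^\top\) then satisfies, entrywise,
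\[
\mathbf v^{r,k+1}\le\mathbf A\mathbf v^{r,k}+\frac{\Delta_c}K\mathbf 1\{c\in\cC_r\}\,\mathbf b .
\]
The vector \(\mathbf v^{r,0}\) is the pair of distances between the server states, and we define \(\mathbf v^{R,0}\) in this way too. We have \(\mathbf v^{0,0}=0\), and \(\mathbf v^{r+1,0}\le\mathbf v^{r,E}\) by the triangle inequality. As \(\mathbf A\) has nonnegative entries, iteration yields
\[
\mathbf e_1^\top\mathbf v^{R,0}
\le
\frac{\Delta_c}K\sum_{s=0}^{R-1}\mathbf 1\{c\in\cC_s\}\,
\mathbf e_1^\top\mathbf A^{E(R-1-s)}\sum_{k=0}^{E-1}\mathbf A^k\mathbf b
=\Delta_cY_c(\cC).
\qedhere
\]
\end{proof}

\section{Main One-Sided Generalization Bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The numbers \(\bar\varepsilon_i\) are built from the schedule and from constants that do not depend on \(S\). Take \(f(S,z)=\ell(\bX_{\rm out}(S),z)\), \(B=B_\ell\), and \(\mu_j=\cD_{i(j)}\). By Lemma~\ref{lem:rec} and Assumption~\ref{ass:loss}, Appendix~\ref{app:aux} applies with \(\sigma_j=\bar\varepsilon_{i(j)}\), and
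\[
\Phi=F(\bX_{\rm out})-\wh F_S(\bX_{\rm out}),
\qquad
\gamma=\sum_ip_i\bar\varepsilon_i,
\qquad
v=\frac{B_\ell^2}{\neff}.
\]
Theorem~\ref{thm:tail} gives \(\Prb\{\Phi>\mathcal Q_\delta(\bar\varepsilon)\}\le\delta\), and Lemma~\ref{lem:classical} gives \(\Prb\{\Phi>\mathcal G_\delta(\bar\varepsilon)\}\le\delta\). Both thresholds are deterministic, so using the smaller one proves \eqref{eq:strong}.

By the Cauchy--Schwarz inequality,
\[
\sum_ip_i\bar\varepsilon_i
=\sum_i\frac{p_i}{\sqrt{n_i}}\cdot\sqrt{n_i}\,\bar\varepsilon_i
\le\left(\frac{\sum_in_i\bar\varepsilon_i^2}{\neff}\right)^{1/2}.
\]
Since \(12\log(2n)\ge12\log2>8\), the choice \(C_{\rm hp}=12\) gives \(\mathcal Q_\delta\le\mathcal H_\delta\le\mathcal H_{\delta/2}\). Also \(\mathcal G_\delta\le\mathcal G_{\delta/2}\). Hence \eqref{eq:strong} implies \eqref{eq:source}.
\end{proof}

\section{Full-Batch Specialization}
\label{app:full}

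\begin{proof}[Proof of Corollary~\ref{cor:full}]
In a difference of full-batch gradients, the shared samples contribute at most \(L_g\norm{\bX-\bY}_F\) in total, and a replaced sample of client \(c\) contributes at most \(2G_{\max}/n_c\). So Assumption~\ref{ass:oracle} holds with \(\Delta_c=2G_{\max}/n_c\). Every round has \(K\) participants, so \(\sum_iY_i(\cC)=\sum_sa_s\). Therefore \(\sum_ip_i\bar\varepsilon_i\le2G_{\max}L_\ell w_{\max}\sum_sa_s\), and \eqref{eq:strong} gives the claim.
\end{proof}

\section{Limitations and Future Work}

The simplification concerns the concentration step. The amplification weights \(a_s\) are those of~\cite{chang} and may grow exponentially with the horizon, and the orthogonalization map must still satisfy Condition~\ref{cond:orth}.

Appendix~\ref{app:aux} uses a bounded real-valued loss, and it uses the product form \(w_j\sigma_l\) of the bound on how sample \(l\) affects term \(j\) through the model. Both hold in Theorem~\ref{thm:main}. We do not reprove the abstract moment inequalities of~\cite{bkz,nn1,nn2}, and we leave open whether a disjointness argument can handle general sensitivity matrices or vector-valued sums.

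\end{document}
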